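\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,left=3cm,right=3cm,top=3.5cm,bottom=3.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\textbf{\Large The Optimal Comparison of the Methods\\ of Cyclic and Simultaneous Projections}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the cyclic and the simultaneous projection methods for $r$ closed linear subspaces of a Hilbert space when both start at the same, arbitrary point. No regularity of the subspaces is assumed. We show that, up to constants depending only on $r$, the $\ell^2$ norm of the simultaneous errors lies between a weighted $\ell^r$ norm and a weighted $\ell^{r/(r-1)}$ norm of the cyclic errors. For $r=2$ this is an equivalence, and for $r\geq3$ neither exponent can be improved. Consequently, from every starting point the two methods have the same rates $O(k^{-\alpha})$, $\alpha<1/2$, and the sums of their first $n$ squared errors agree up to a factor of order $(\log n)^{1-2/r}$. This factor is attained in both directions. We also find the optimal factor in terms of the Friedrichs number and of the dimension.
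\end{abstract}

\section{Introduction}

Throughout, $M_1,\ldots,M_r$, $r\geq2$, are closed linear subspaces of a real or complex Hilbert space $\mathcal H$, and $M$ is their intersection. We write $P_i$ and $P_M$ for the orthogonal projections onto $M_i$ and $M$. The cyclic and the simultaneous projection methods iterate, respectively,
\[
T:=P_r\cdots P_1\qquad\text{and}\qquad S:=\frac1r\sum_{i=1}^rP_i .
\]
For every starting point $x$ their errors
\[
t_k(x):=\|T^kx-P_Mx\|,\qquad s_k(x):=\|S^kx-P_Mx\|,\qquad k=0,1,2,\ldots,
\]
decrease to zero. This is due to von Neumann \cite{vN} and Halperin \cite{Ha} for $T$, and to Lapidus \cite{La} and Reich \cite{Re} for $S$. The worst case over all starting points is described by the next two theorems, in which $q:=\|S-P_M\|$.

\begin{theorem}[Bauschke, Deutsch and Hundal \cite{BDH,DH}]
If $\sum_iM_i^\perp$ is closed, then both methods converge linearly. Otherwise, for either method and any positive sequence tending to zero, there is a starting point whose errors dominate that sequence.
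\end{theorem}

\begin{theorem}[Reich and Zalas \cite{RZ17}]\label{th:RZ17}
Suppose that the subspaces do not all coincide, and let $c$ be their Friedrichs number, as defined in \cite{BGM}. Then $q=\frac{r-1}rc+\frac1r$ and $\|S^k-P_M\|=q^k$ for all $k\geq1$.
\end{theorem}

For $r=2$ one has $\|T^k-P_M\|=c^{2k-1}$ \cite{Ar,KW}, and Reich and Zalas concluded that the cyclic method has the smaller worst-case error. Operator norms, however, say little about a given orbit, and when $\sum_iM_i^\perp$ is not closed they all equal one. In that case the speed depends entirely on the starting point. Badea and Seifert \cite{BS} found dense subspaces, defined in terms of $T$, on which the cyclic method converges polynomially or faster. For the geometrically defined dense subspace
\[
Y:=M+\sum_{i=1}^rM_i^\perp,
\]
the best result known to us is the following one, which solved a problem of Borodin and Kopeck\'a \cite{BK}.

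\begin{theorem}[Reich and Zalas \cite{RZ23}]\label{th:RZ23}
If $x\in Y$, then $t_k(x)=O(k^{-1/2})$. If $\sum_iM_i^\perp$ is not closed, then the power $1/2$ cannot be increased.
\end{theorem}

These results leave open a basic question: if both methods start at the same point, what do the errors of one of them say about the errors of the other? For two subspaces of a Euclidean space this was studied in \cite{RZ24} by means of principal angles. That tool is not available for three or more subspaces, and we know of no such comparison there.

The main contribution of this paper is a sharp answer for every $r$. With $r':=r/(r-1)$, we prove in Theorem \ref{th:main} that
\begin{equation}\label{eq:intro}
\frac1{C_r}\left(\sum_{k<n}\frac{\big(\sqrt{k+1}\,t_k(x)\big)^{r}}{k+1}\right)^{1/r}
\leq\left(\sum_{k<n}s_k(x)^2\right)^{1/2}
\leq C_r\left(\sum_{k<n}\frac{\big(\sqrt{k+1}\,t_k(x)\big)^{r'}}{k+1}\right)^{1/r'}
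\end{equation}
for all $x\in\mathcal H$ and all $n\leq\infty$, where $C_r$ depends on $r$ alone. For $n=\infty$ the middle term is finite exactly on $Y$. Thus the first assertion of Theorem \ref{th:RZ23} corresponds to the left inequality with the exponent $\infty$ in place of $r$. We show in Theorem \ref{th:optimal} that for $r\geq 3$ the exponents $r$ and $r'$ are optimal.

It follows that the two methods share all rates $O(k^{-\alpha})$ with $\alpha<1/2$; see Corollary \ref{th:slow}. Moreover, the ratio of $\sum_{k<n}t_k(x)^2$ and $\sum_{k<n}s_k(x)^2$, taken in either order, is at most a constant times
\[
\Big(1+\min\Big\{\log n,\ \log\frac1{1-q},\ \dim\mathcal H\Big\}\Big)^{1-2/r},
\]
and this order is attained; see Theorems \ref{th:squares} and \ref{th:optimal}. In particular, for $r\geq3$ either method can have square summable errors from a point at which the other does not. For $r=2$ this never happens.

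The underlying problem is a relative of Kato's square root problem. Kato \cite{Ka} showed that the powers of order less than $1/2$ of a sectorial operator are comparable with those of its real part, and McIntosh \cite{Mc} showed that this fails at the order $1/2$. Inequality \eqref{eq:intro} measures the size of this failure for products of projections. The key step is Lemma \ref{th:key}, which improves the triangle inequality for a sectorial form by an amount determined by the angle of the sector.

\section{Main result}

We start with an example. It shows that the two error sequences cannot be compared term by term, and it explains why the rate $k^{-1/2}$ appears in \eqref{eq:intro}.

\begin{example}[No termwise comparison]\label{ex:two}
Let $\mathcal H:=L^2(0,\frac12)\times L^2(0,\frac12)$, with variable $\xi$. Let $M_1$ and $M_2$ be the ranges of the isometries $J_+$ and $J_-$, where $J_\pm f:=(\sqrt{1-\xi}\,f,\pm\sqrt\xi\,f)$. Then $M=\{0\}$,
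\[
S=\diag(1-\xi,\xi)\qquad\text{and}\qquad t_k(x)=\|(1-2\xi)^{2k-1}J_+^*x\|,\quad k\geq1.
\]
Put $h:=1/(\sqrt\xi\log\xi)\in L^2(0,\frac12)$. For $x=(0,h)$ we have $s_k(x)\leq2^{-k}\|h\|$, whereas integration over $[\frac1{8k},\frac1{4k}]$ gives $t_k(x)\geq c_0/(\sqrt k\log k)$ for some $c_0>0$ and all $k\geq2$. For $x=(\sqrt\xi\,h,-\sqrt{1-\xi}\,h)$ we have $Tx=0$, whereas $s_k(x)$ obeys a lower bound of the same form.
\end{example}

\begin{definition}
For a nonnegative sequence $\varepsilon=(\varepsilon_k)_{k\geq0}$, $1\leq p<\infty$ and $n\in\{1,2,\ldots,\infty\}$, put
\[
[\varepsilon]_{n,p}:=\Big(\sum_{0\leq k<n}(k+1)^{p/2-1}\varepsilon_k^p\Big)^{1/p}.
\]
In particular, $[\varepsilon]_{n,2}^2=\sum_{k<n}\varepsilon_k^2$.
\end{definition}

We write $a\lesssim b$ if $a\leq Cb$, where, unless stated otherwise, $C$ depends only on $r$ and on the exponents involved. We write $a\asymp b$ if $a\lesssim b\lesssim a$. Suppose that $\varepsilon$ is nonincreasing and $2^m\leq n<2^{m+1}$. Grouping the terms with $2^j\leq k+1<2^{j+1}$, we get
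\begin{equation}\label{eq:dyadic}
[\varepsilon]_{n,p}\asymp\Big(\sum_{j=0}^m\big(2^{j/2}\varepsilon_{2^j-1}\big)^p\Big)^{1/p}.
\end{equation}
Hence, by H\"older's inequality, for $p_1\leq p_2$,
\begin{equation}\label{eq:holder}
\sqrt n\,\varepsilon_n\lesssim[\varepsilon]_{n,p_2}\lesssim[\varepsilon]_{n,p_1}\lesssim(1+\log n)^{1/p_1-1/p_2}\,[\varepsilon]_{n,p_2}.
\end{equation}

From now on
\[
\gamma:=1-\frac2r,\qquad\theta:=\frac{\gamma\pi}2=\frac\pi2-\frac\pi r,\qquad\Sigma:=\{\varrho e^{i\varphi}\mid\varrho\geq0,\ |\varphi|\leq\theta\}.
\]
In the facts and lemmata below all spaces are complex and all operators are bounded. We denote the numerical range of $A$ by $W(A):=\{\langle Av,v\rangle\mid\|v\|=1\}$, and we write $A=\re A+i\im A$ with $\re A$ and $\im A$ self-adjoint. We call $A$ \emph{sectorial} if $W(A)\subseteq\Sigma$. This property is preserved by sums, adjoints, inverses and congruences $A\mapsto B^*AB$. Fractional powers are always principal ones.

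\begin{fact}\label{th:facts}
\begin{enumerate}[(i)]
\item (Crouzeix and Palencia \cite{CP}) If $f_0,f_1,\ldots$ are holomorphic near the closure of $W(A)$, then
\[
\sum_k\|f_k(A)v\|^2\leq6\,\|v\|^2\sup_{z\in W(A)}\sum_k|f_k(z)|^2 .
\]
\item (Kato \cite{Ka}) Let $Z$ be a matrix with $\re Z\geq0$ whose eigenvalues have positive real parts, and let $0<\beta<1$. Then $W(Z^\beta)\subseteq\{z\neq0\mid|\arg z|\leq\beta\pi/2\}$.
\item If $A$ is sectorial and $H:=\re A$ is invertible, then $A$ is invertible,
\[
\|A\|\leq\|H\|/\cos\theta\qquad\text{and}\qquad\cos^2\theta\;H^{-1}\leq\re(A^{-1})\leq H^{-1}.
\]
\end{enumerate}
\end{fact}

\begin{proof}
Part (i) is the case of column-valued functions in the theorem that the numerical range is a complete $(1+\sqrt2)$-spectral set. In (ii) only the exclusion of zero needs a comment. The matrices $\tan(\beta\pi/2)\re Z^\beta\pm\im Z^\beta$ are positive semidefinite, so $\langle Z^\beta w,w\rangle=0$ forces both to annihilate $w$. Then $Z^\beta w=0$ and $w=0$. For (iii), write $A=H^{1/2}(I+iJ)H^{1/2}$ with $J=J^*$ and $\|J\|\leq\tan\theta$, and note that $\re(A^{-1})=H^{-1/2}(I+J^2)^{-1}H^{-1/2}$.
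\end{proof}

We first prove three general lemmata. The first one bounds the norm of a sectorial matrix by its eigenvalues. The use of an annihilating Blaschke product is a familiar device in estimates of matrix functions; see, for example, \cite{Ni}.

\begin{lemma}\label{th:eigen}
Let $G$ be a sectorial matrix with eigenvalues $\lambda_1,\ldots,\lambda_d$, counted with algebraic multiplicity. Then
\[
\|G\|\leq10\Big(\sum_{j=1}^d|\lambda_j|^{1/\gamma}\Big)^{\gamma},
\]
where for $\gamma=0$ the right-hand side is read as $10\max_j|\lambda_j|$.
\end{lemma}

\begin{proof}
If $\gamma=0$, then $G$ is positive semidefinite and there is nothing to prove. Let $\gamma>0$ and $\alpha:=1/\gamma>1$. Replacing $G$ by $G+\eta I$ and letting $\eta\downarrow0$, we may assume that $W(G)$ lies in the interior $\Sigma^\circ$ of $\Sigma$. The map $z\mapsto z^\alpha$ sends $\Sigma^\circ$ onto the open right half-plane. Put $\mu_j:=\lambda_j^\alpha$, $\Lambda:=\sum_j|\mu_j|$ and
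\[
b_j(z):=\frac{z^\alpha-\mu_j}{z^\alpha+\overline{\mu_j}},\qquad b:=\prod_jb_j,\qquad f(z):=z\,(1-b(z)),\qquad z\in\Sigma^\circ .
\]
The function $b$ is a holomorphic multiple of the characteristic polynomial of $G$. Hence $b(G)=0$ and $f(G)=G$.

Since $|b_j|\leq1$, we have $|f(z)|\leq2(2\Lambda)^\gamma$ whenever $|z|^\alpha\leq2\Lambda$. If $|z|^\alpha>2\Lambda$, then
\[
|f(z)|\leq|z|\sum_j|1-b_j(z)|=|z|\sum_j\frac{2\re\mu_j}{|z^\alpha+\overline{\mu_j}|}\leq4\Lambda|z|^{1-\alpha}\leq2(2\Lambda)^\gamma .
\]
By Fact \ref{th:facts} (i), $\|G\|\leq2\sqrt6\,(2\Lambda)^\gamma\leq10\Lambda^\gamma$.
\end{proof}

In the next lemma the triangle inequality for the seminorm $(\re\langle Ag,g\rangle)^{1/2}$ would give the bound $(\sum_ja_j)^2$. The point is that the exponent $1$ can be raised to $r'$.

\begin{lemma}\label{th:key}
Let $A$ be sectorial. Suppose that vectors $g_j$ and numbers $a_j\geq0$, indexed by a finite set of integers, satisfy
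\[
\|g_j\|\leq2^{j/2}a_j\qquad\text{and}\qquad\|Ag_j\|\leq2^{-j/2}a_j .
\]
Then $g:=\sum_jg_j$ satisfies
\[
\re\langle Ag,g\rangle\leq70\Big(\sum_ja_j^{r'}\Big)^{2/r'}.
\]
\end{lemma}

\begin{proof}
We may assume that all $a_j>0$. The matrix $\Gamma$ with entries $\Gamma_{jk}:=\langle Ag_k,g_j\rangle/(a_ja_k)$ is sectorial, $|\Gamma_{jk}|\leq2^{(j-k)/2}$, and $\langle Ag,g\rangle=\langle\Gamma a,a\rangle$ for $a=(a_j)$. Let $F$ be the strictly upper triangular part of $\Gamma$. Summing over diagonals, we get $\|F\|\leq\sum_{l\geq1}2^{-l/2}<3$. Thus $6I-F-F^*\geq0$, and
\[
\Gamma':=\Gamma+6I-F-F^*
\]
is sectorial with $\re\Gamma'\geq\re\Gamma$. Moreover, $\Gamma'$ is lower triangular and $|\Gamma'_{jj}|\leq7$.

Put $\Delta:=\diag(a_j^{1-r'/2})$ and $w:=(a_j^{r'/2})$, so that $\Delta w=a$. The matrix $G:=\Delta\Gamma'\Delta$ is sectorial and triangular. Since $2-r'=\gamma r'$, its eigenvalues satisfy $|G_{jj}|\leq7a_j^{\gamma r'}$. By Lemma \ref{th:eigen}, $\|G\|\leq70(\sum_ja_j^{r'})^\gamma$. Therefore
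\[
\re\langle Ag,g\rangle\leq\re\langle\Gamma'a,a\rangle=\re\langle Gw,w\rangle\leq70\Big(\sum_ja_j^{r'}\Big)^{1+\gamma},
\]
and $1+\gamma=2/r'$.
\end{proof}

We now apply this to orbits. Part (ii) below is a standard square function estimate (compare \cite{LM}). It is not needed for \eqref{eq:intro}.

\begin{lemma}\label{th:orbit}
Let $R$ be a contraction such that $I-R$ is sectorial and, for some $K>0$,
\begin{equation}\label{eq:stolz}
|1-z|\leq K(1-|z|^2)\qquad\text{for all }z\in W(R).
\end{equation}
Let $1\leq n<\infty$, $A:=I-R+\frac1nI$ and $H:=\re A$. Given a vector $y$, put $\varepsilon_k:=\|R^ky\|$. Then, with constants depending only on $r$ and $K$,
\begin{enumerate}[(i)]
\item $[\varepsilon]_{n,r}\lesssim\langle H^{-1}y,y\rangle^{1/2}\lesssim[\varepsilon]_{n,r'}$;
\item $[\varepsilon]_{n,2}\asymp\|A^{-1/2}y\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $A$ is sectorial, $H\geq\frac1nI$ and $\|A^{-1}\|\leq n$. Let $2^m\leq n<2^{m+1}$ and put $y_j:=R^{2^j-1}y$ and $\tau_j:=2^{j/2}\|y_j\|$ for $0\leq j\leq m$. By \eqref{eq:dyadic}, $[\varepsilon]_{n,p}\asymp\|\tau\|_{\ell^p}$.

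We begin with the first inequality in (i). On $W(R)$ we have $|z^k(1-z)|\leq2K|z|^k(1-|z|)\leq2K/(k+1)$. Hence, by Fact \ref{th:facts} (i),
\begin{equation}\label{eq:ritt}
\|R^k(I-R)\|\leq\frac{5K}{k+1}.
\end{equation}
Take any $b_0,\ldots,b_m\geq0$. Choose $u_j$ with $\|u_j\|\leq1$ and $\langle y_j,u_j\rangle=\|y_j\|$, and put
\[
g_j:=b_j2^{j/2}(R^*)^{2^j-1}u_j,\qquad g:=\sum_jg_j .
\]
Then $\|g_j\|\leq2^{j/2}b_j$. By \eqref{eq:ritt} and $2^j\leq n$, we also have $\|A^*g_j\|\leq(5K+1)2^{-j/2}b_j$. Lemma \ref{th:key}, applied to $A^*$, gives $\langle Hg,g\rangle^{1/2}\lesssim\|b\|_{\ell^{r'}}$. Consequently,
\[
\sum_jb_j\tau_j=\langle y,g\rangle\leq\langle H^{-1}y,y\rangle^{1/2}\langle Hg,g\rangle^{1/2}\lesssim\langle H^{-1}y,y\rangle^{1/2}\|b\|_{\ell^{r'}},
\]
and the inequality follows by duality.

For the second inequality in (i), put instead $g_j:=y_j-y_{j+1}$ for $j<m$ and $g_m:=y_m$. Then $\sum_jg_j=y$ and $\|g_j\|\leq2\cdot2^{-j/2}\tau_j$. For $j<m$ we have
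\[
A^{-1}g_j=A^{-1}(I-R)\sum_{l<2^j}R^ly_j=\Big(I-\frac1nA^{-1}\Big)\sum_{l<2^j}R^ly_j,
\]
so $\|A^{-1}g_j\|\leq2\cdot2^{j/2}\tau_j$. This also holds for $j=m$, because $\|A^{-1}\|\leq2^{m+1}$. We apply Lemma \ref{th:key} to $A^{-1}$, assigning the index $-j$ to $g_j$ and $2\tau_j$. This gives $\re\langle A^{-1}y,y\rangle\leq280\|\tau\|_{\ell^{r'}}^2$, and Fact \ref{th:facts} (iii) completes the proof of (i).

To prove (ii), let $\rho:=n/(n+1)$, so that $I-\rho R=\rho A$. Since $e^{-1}\leq\rho^n\leq\frac12$ and $\varepsilon$ is nonincreasing,
\[
[\varepsilon]_{n,2}^2\asymp E:=\sum_{k\geq0}\rho^{2k}\varepsilon_k^2 .
\]
Put $w:=(\rho A)^{-1/2}y$ and $f_k(z):=(1-z)^{1/2}z^k$. Then $E=\sum_k\|f_k(\rho R)w\|^2$. For $z\in W(R)$,
\[
|1-\rho z|\leq1-\rho+|1-z|\leq(K+1)(1-|\rho z|^2).
\]
Thus $\sum_k|f_k|^2\leq K+1$ on $W(\rho R)$ and on $W(\rho R^*)$. By Fact \ref{th:facts} (i), $E\leq6(K+1)\|w\|^2$. Finally, $\sum_k(1+z)f_k(z)^2=1$ locally uniformly in the unit disc, and therefore
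\[
\|w\|^2=\sum_k\big\langle f_k(\rho R)w,\,f_k(\rho R^*)(I+\rho R^*)w\big\rangle\leq2\sqrt{6(K+1)E}\;\|w\|.
\]
Hence $E\asymp\|w\|^2\asymp\|A^{-1/2}y\|^2$.
\end{proof}

We return to projections. Put
\[
D(v):=\langle(I-S)v,v\rangle=\frac1r\sum_{i=1}^r\|v-P_iv\|^2\qquad\text{and}\qquad\delta(v):=\|v\|^2-\|Tv\|^2 .
\]
Inequalities of the kind in (i) and (ii) below are well known; see \cite{BS,RZ23}. The sectoriality of $I-T$, with some angle, is due to Delyon and Delyon \cite{DD}, and the exact region for numerical ranges of products of projections was found in \cite{SNWKJ}. We give a short proof of what we need, using Pierra's product space \cite{Pi}.

\begin{lemma}\label{th:cyclic}
For all $u,v\in\mathcal H$ the following statements hold:
\begin{enumerate}[(i)]
\item $|\langle v-Tv,u\rangle|^2\leq r\,\delta(v)D(u)$ and $D(v)\leq r\,\delta(v)$.
\item $\frac1{2r}D(v)\leq\re\langle v-Tv,v\rangle\leq2rD(v)$.
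\item The restriction $R\colon M_r\to M_r$ of $T$ satisfies the assumptions of Lemma \ref{th:orbit} with $K=(r+1)/(2\cos\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_0:=v$, $v_j:=P_jv_{j-1}$ and $h_j:=v_{j-1}-v_j\in M_j^\perp$. Then $\sum_j\|h_j\|^2=\delta(v)$. The first inequality in (i) follows from $\langle v-Tv,u\rangle=\sum_j\langle h_j,u-P_ju\rangle$. The second follows from $\|v-P_jv\|^2\leq\|v-v_j\|^2\leq r\delta(v)$. Since $2\re\langle v-Tv,v\rangle=\|v-v_r\|^2+\delta(v)$, we also get
\begin{equation}\label{eq:delta}
\delta(v)\leq2\re\langle v-Tv,v\rangle\leq(r+1)\delta(v).
\end{equation}
Together with (i) for $u=v$, this gives (ii).

Now let $v\in M_r$. Consider $\mathbf v:=(v_0,\ldots,v_{r-1})\in\mathcal H^r$, with the sum inner product, and the cyclic shift $\mathbf U\mathbf v:=(v_{r-1},v_0,\ldots,v_{r-2})$. Since $h_j\perp v_j$ and $P_rv=v$,
\[
\langle\mathbf v-\mathbf U\mathbf v,\mathbf v\rangle=\langle v-v_{r-1},v\rangle=\langle v-Tv,v\rangle .
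\]
The shift is unitary and its eigenvalues are $r$th roots of unity $\omega$, for which $1-\omega\in\Sigma$. Hence $I-R$ is sectorial. If $\|v\|=1$ and $z=\langle Rv,v\rangle$, then \eqref{eq:delta} yields
\[
2\cos\theta\,|1-z|\leq2\re(1-z)\leq(r+1)\delta(v)\leq(r+1)(1-|z|^2).\qedhere
\]
\end{proof}

\begin{theorem}[Comparison from every starting point]\label{th:main}
Let $M_1,\ldots,M_r$ be closed linear subspaces of a real or complex Hilbert space $\mathcal H$. Then, for every $x\in\mathcal H$ and every $n\in\{1,2,\ldots,\infty\}$,
\begin{equation}\label{eq:main}
[t(x)]_{n,r}\lesssim[s(x)]_{n,2}\lesssim[t(x)]_{n,r'},
\end{equation}
with constants depending only on $r$.
\end{theorem}

\begin{proof}
We may assume that $\mathcal H$ is complex, since the projections onto the complexified subspaces extend the given ones. We may also assume that $M=\{0\}$. Indeed, $M^\perp$ reduces every $P_i$, and $x$ has the same errors as $x-P_Mx\in M^\perp$. Neither reduction changes $q$ or increases the dimension. By monotone convergence it suffices to consider $n<\infty$.

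Define a norm by
\begin{equation}\label{eq:dual}
|x|_n^2:=\Big\langle\Big(I-S+\frac1nI\Big)^{-1}x,x\Big\rangle=\sup_{u\neq0}\frac{|\langle x,u\rangle|^2}{D(u)+\|u\|^2/n}.
\end{equation}
For $\lambda\in[0,1]$ we have $\sum_{k<n}\lambda^{2k}\asymp(1-\lambda+1/n)^{-1}$. Hence $[s(x)]_{n,2}\asymp|x|_n$ by the spectral theorem.

Put $y:=Tx\in M_r$. Clearly $\|x\|^2\leq2|x|_n^2$, and Lemma \ref{th:cyclic} (i) gives $|x-y|_n^2\leq r\|x\|^2$. Therefore $|x|_n\asymp\|x\|+|y|_n$.

For every $u\in\mathcal H$ we have $\langle y,u\rangle=\langle y,P_ru\rangle$. Moreover, $\|(I-P_i)P_ru\|\leq\|u-P_iu\|+\|u-P_ru\|$, so $D(P_ru)\leq(2+2r)D(u)$. Thus, up to a constant factor, the supremum in \eqref{eq:dual} for $|y|_n$ may be restricted to $u\in M_r$. Let $R$ be the restriction of $T$ to $M_r$, and let $A$, $H$ and $\varepsilon$ be as in Lemma \ref{th:orbit}. By Lemma \ref{th:cyclic} (ii), $D(u)+\|u\|^2/n\asymp\langle Hu,u\rangle$ on $M_r$. We conclude that
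\begin{equation}\label{eq:S}
[s(x)]_{n,2}\asymp\|x\|+\langle H^{-1}y,y\rangle^{1/2}.
\end{equation}
On the other hand, $t_0(x)=\|x\|$ and $\varepsilon_k=t_{k+1}(x)\leq t_k(x)$, so for each $p\geq1$,
\begin{equation}\label{eq:T}
[t(x)]_{n,p}\asymp\|x\|+[\varepsilon]_{n,p}.
\end{equation}
Now \eqref{eq:main} follows from Lemma \ref{th:orbit} (i), which applies by Lemma \ref{th:cyclic} (iii).
\end{proof}

\begin{corollary}[Slow rates coincide]\label{th:slow}
Let $(a_k)$ be a positive sequence such that $(k+1)^\alpha a_k$ is nondecreasing for some $\alpha<1/2$. Then, for every $x\in\mathcal H$,
\[
t_k(x)=O(a_k)\quad\Longleftrightarrow\quad s_k(x)=O(a_k).
\]
\end{corollary}

\begin{proof}
For $k<n$ we have $a_k\leq\big(\frac{n+1}{k+1}\big)^\alpha a_n$. Hence $[a]_{n,p}=O(\sqrt n\,a_n)$ for each $p\geq1$. By \eqref{eq:holder} and \eqref{eq:main}, $\sqrt n\,t_n(x)\lesssim[s(x)]_{n,2}$ and $\sqrt n\,s_n(x)\lesssim[t(x)]_{n,r'}$. Both implications follow.
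\end{proof}

By Example \ref{ex:two}, both implications fail for $a_k=(k+1)^{-\alpha}$ with $\alpha>1/2$. The corollary, which is in the spirit of Kato's theorem, does not need the optimal exponents in \eqref{eq:main}. The next result does.

\begin{theorem}[Sums of squared errors]\label{th:squares}
Let $n\in\{1,2,\ldots,\infty\}$ and suppose that
\[
L:=1+\min\Big\{\log n,\ \log\frac1{1-q},\ \dim\mathcal H\Big\}
\]
is finite. Then, for every $x\in\mathcal H$,
\begin{equation}\label{eq:squares}
L^{-(1-2/r)}\sum_{k<n}s_k(x)^2\lesssim\sum_{k<n}t_k(x)^2\lesssim L^{1-2/r}\sum_{k<n}s_k(x)^2 .
\end{equation}
\end{theorem}

\begin{proof}
We keep the reductions and the notation of the proof of Theorem \ref{th:main}, and treat the three terms of the minimum separately.

Since $1/2-1/r=1/r'-1/2=\gamma/2$, inequalities \eqref{eq:holder} and \eqref{eq:main} give \eqref{eq:squares} with $1+\log n$ in place of $L$.

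Next, let $q<1$ and $n_0:=\lceil r/(1-q)\rceil$. We have $D(v)\geq(1-q)\|v\|^2$, so $\|T\|^2\leq1-(1-q)/r$ by Lemma \ref{th:cyclic} (i). Hence $T^{n_0}$ and $S^{n_0}$ have norm at most $e^{-1/2}$. Let $\eta$ be either $t(x)$ or $s(x)$. For $l\geq1$, the terms of $[\eta]_{\infty,p}^p$ with $ln_0\leq k<(l+1)n_0$ sum to at most a constant times $(l+1)^{p/2}e^{-(l-1)p/2}(\sqrt{n_0}\,\eta_{n_0})^p$. By \eqref{eq:holder},
\begin{equation}\label{eq:tail}
[\eta]_{n,p}\asymp[\eta]_{n_0,p}\qquad\text{for }n_0\leq n\leq\infty .
\end{equation}
Thus $\log n$ can be replaced by $\log n_0\lesssim1+\log\frac1{1-q}$.

Finally, let $d:=\dim\mathcal H<\infty$. We may assume that $n<\infty$. Put $B:=A^{1/2}$ and $V:=(B^*)^{-1}B$. Then $A=B^*VB$, so $V$ and $V^{-1}$ are sectorial and $\re V$ is invertible. For $y=Bw$ we have
\begin{equation}\label{eq:V}
\|A^{-1/2}y\|^2=\|w\|^2\qquad\text{and}\qquad\langle H^{-1}y,y\rangle\asymp\re\langle A^{-1}y,y\rangle=\re\langle Vw,w\rangle,
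\end{equation}
where we used Fact \ref{th:facts} (iii). If $Vu=\lambda u$ with $u\neq0$, then $\langle Bu,u\rangle=\lambda\overline{\langle Bu,u\rangle}$. This number is nonzero by Fact \ref{th:facts} (ii), so $|\lambda|=1$. By Lemma \ref{th:eigen}, $\|V^{\pm1}\|\leq10d^\gamma$. By Fact \ref{th:facts} (iii),
\[
d^{-\gamma}\|w\|^2\lesssim\re\langle Vw,w\rangle\lesssim d^\gamma\|w\|^2 .
\]
It remains to combine this with \eqref{eq:S}, \eqref{eq:T}, \eqref{eq:V} and Lemma \ref{th:orbit} (ii).
\end{proof}

By Theorem \ref{th:RZ17}, $1-q=\frac{r-1}r(1-c)$, so $q$ may be replaced by the Friedrichs number $c$ in the definition of $L$.

We turn to optimality. First we show that every small sectorial matrix with positive definite real part can be built into $r$ subspaces. The construction rests on Mirman's dilation of an operator whose numerical range lies in a triangle \cite{Mi}.

\begin{lemma}\label{th:model}
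Let $r\geq3$ and $\sigma:=\cos\theta$. Let $A$ be a sectorial $N\times N$ matrix such that $H:=\re A$ is invertible and $H\leq\sigma^2I$. Then there are subspaces $M_1,\ldots,M_r\subseteq\mathbb C^{3N}$ with $M=\{0\}$ and $1/(1-q)=2\sigma^2\|H^{-1}\|$, and an isometry $J\colon\mathbb C^N\to\mathbb C^{3N}$, such that for $x=Jy$,
\[
\sum_{k\geq0}\|T^kx\|^2\asymp\|A^{-1/2}y\|^2,\quad
\sum_{k\geq0}\|S^kx\|^2\asymp\langle H^{-1}y,y\rangle,\quad
\sum_{k\geq0}\|(T^*)^kx\|^2\asymp\|(A^*)^{-1/2}y\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\zeta:=e^{2\pi i/r}$, so that $1-\zeta=2\sigma e^{-i\theta}$. The matrices $X_\pm:=(H\mp\cot\theta\im A)/(4\sigma^2)$ are positive semidefinite, and
\[
A=(1-\zeta)X_++(1-\overline\zeta)X_-,\qquad X:=X_++X_-=\frac H{2\sigma^2}\leq\frac12I .
\]
For $0\leq j\leq r$ define isometries
\[
J_jy:=\big((I-X)^{1/2}y,\ \zeta^{-j}X_+^{1/2}y,\ \zeta^jX_-^{1/2}y\big).
\]
Let $J:=J_0=J_r$, and let $M_j$ be the range of $J_j$. Then $P_j=J_jJ_j^*$ and $J_j^*J_{j-1}=I-A=:R$. In particular, $R$ is a contraction, and
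\[
\|T^kx\|=\|R^{rk}y\|,\qquad\|(T^*)^kx\|=\|(R^*)^{rk-1}y\|,\qquad k\geq1.
\]
By monotonicity, the first and third sums are comparable to $\sum_k\|R^ky\|^2$ and $\sum_k\|(R^*)^ky\|^2$. For $a\in W(A)$ we have $|a|^2\leq(\re a)^2/\sigma^2\leq\re a$, and so $1-|1-a|^2\geq\re a\geq\sigma|a|$. Thus $R$ and $R^*$ satisfy \eqref{eq:stolz} with $K=1/\sigma$. Letting $n\to\infty$ in Lemma \ref{th:orbit} (ii), we obtain the first and third relations.

Since $r\geq3$, we have $\sum_{j=1}^r\zeta^j=\sum_{j=1}^r\zeta^{2j}=0$. Therefore $S=\diag(I-X,X_+,X_-)$. Hence $\|S\|=\|I-X\|<1$, which gives $M=\{0\}$ and the value of $q$. Finally,
\[
\sum_{k\geq0}\|S^kx\|^2\asymp\langle(I-S)^{-1}x,x\rangle=\Big\langle\Big(X^{-1}-I+\sum_\pm X_\pm(I-X_\pm)^{-1}\Big)y,y\Big\rangle\asymp\langle X^{-1}y,y\rangle,
\]
because $0\leq X_\pm\leq X\leq\frac12I$.
\end{proof}

The matrices to which we apply Lemma \ref{th:model} are provided by the next lemma, which is proved in the Appendix.

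\begin{lemma}\label{th:matrices}
Let $r\geq3$ and $N\geq1$. There are $N\times N$ matrices $V$ and $B$ with positive definite real parts such that $V$ is sectorial,
\[
B=B^*V,\qquad\|V^{\pm1}\|\geq(N/5)^\gamma\qquad\text{and}\qquad\|B\|\,\|B^{-1}\|\leq2N^2(8e)^{2N}.
\]
\end{lemma}

We also recall that $\sum_iM_i^\perp$ is the range of $(I-S)^{1/2}$. This is a case of the identity $\sum_i\operatorname{ran}A_i=\operatorname{ran}(\sum_iA_iA_i^*)^{1/2}$; see \cite{FW}. Hence, by the spectral theorem,
\begin{equation}\label{eq:Y}
x\in Y\quad\Longleftrightarrow\quad[s(x)]_{\infty,2}<\infty .
\end{equation}
Theorem \ref{th:main} therefore shows that $[t(x)]_{\infty,r}<\infty$ is necessary, and $[t(x)]_{\infty,r'}<\infty$ is sufficient, for $x\in Y$.

\begin{theorem}[Optimality]\label{th:optimal}
Let $r\geq3$.
\begin{enumerate}[(i)]
\item There is an integer $\kappa=\kappa(r)$ with the following property. For every $N\geq1$ there are $r$ subspaces of $\mathbb R^{6N}$ with $M=\{0\}$ and $r/(1-q)\leq\kappa^N$, and nonzero points $x$ and $x'$, such that for all $\kappa^N\leq n\leq\infty$,
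\[
\sum_{k<n}t_k(x)^2\gtrsim N^{1-2/r}\sum_{k<n}s_k(x)^2\qquad\text{and}\qquad\sum_{k<n}s_k(x')^2\gtrsim N^{1-2/r}\sum_{k<n}t_k(x')^2 .
\]
\item There are $r$ closed linear subspaces of the real space $\ell^2$, and points $x\in Y$ and $x'\notin Y$, such that
\[
[t(x)]_{\infty,p}=\infty\ \text{ for all }1\leq p<r\qquad\text{and}\qquad[t(x')]_{\infty,p}<\infty\ \text{ for all }p>r'.
\]
\end{enumerate}
\end{theorem}

In (i) with $n=\kappa^N$, each of the three quantities in the definition of $L$ is $\lesssim N$. Thus both bounds in \eqref{eq:squares} have the optimal order with respect to each of them. Part (ii) shows that both exponents in \eqref{eq:main} are optimal, even if the constants are allowed to depend on the subspaces and on the starting point.

\begin{proof}
(i) Take $V$ and $B$ from Lemma \ref{th:matrices}, with $B$ rescaled so that $\|B\|=\sigma=\cos\theta$. Put $A:=B^2=B^*VB$. Then $A$ is sectorial, $H:=\re A$ is invertible, and $H\leq\sigma^2I$. Also $A^{1/2}=B$, because the eigenvalues of $B$ have positive real parts.

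Apply Lemma \ref{th:model} and regard $\mathbb C^{3N}$ as $\mathbb R^{6N}$, which leaves all the projections unchanged. By Fact \ref{th:facts} (iii),
\[
\frac1{1-q}=2\sigma^2\|H^{-1}\|\leq2\|B^{-1}\|^2 .
\]
So $r/(1-q)\leq\kappa^N$ for a suitable integer $\kappa=\kappa(r)$. By Lemma \ref{th:model}, \eqref{eq:tail} and \eqref{eq:V}, for $n\geq\kappa^N$ and $w\in\mathbb C^N$,
\begin{equation}\label{eq:example}
[t(JBw)]_{n,2}^2\asymp\|w\|^2\qquad\text{and}\qquad[s(JBw)]_{n,2}^2\asymp\langle(\re V)w,w\rangle .
\end{equation}
Fact \ref{th:facts} (iii), applied to $V$ and $V^{-1}$, gives
\[
\|\re V\|\geq\sigma\|V\|\gtrsim N^\gamma,\qquad\|(\re V)^{-1}\|\geq\|\re(V^{-1})\|\geq\sigma\|V^{-1}\|\gtrsim N^\gamma .
\]
Let $w$ and $w'$ be unit eigenvectors of $\re V$ for its smallest and largest eigenvalue, respectively. Then $x:=JBw$ and $x':=JBw'$ have the required properties.

(ii) Form the orthogonal direct sum of the configurations from (i) with $N=2^l$, $l=1,2,\ldots$. Denote the corresponding points by $x_l$ and $x_l'$, and normalize them so that $[s(x_l)]_{\infty,2}=[s(x_l')]_{\infty,2}=1$. By (i), \eqref{eq:tail} and \eqref{eq:holder} with $n=\kappa^N$,
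\[
[t(x_l)]_{\infty,p}\gtrsim2^{l(1/p-1/r)}\quad(2\leq p<r),\qquad[t(x_l')]_{\infty,p}\lesssim2^{l(1/p-1/r')}\quad(r'<p\leq2).
\]
In particular, $\sum_l\|x_l'\|<\infty$, and clearly $\|x_l\|\leq1$. Put $x:=\sum_ll^{-1}x_l$ and $x':=\sum_lx_l'$. Then $[s(x)]_{\infty,2}^2=\sum_ll^{-2}$ and $[s(x')]_{\infty,2}=\infty$. By \eqref{eq:Y}, $x\in Y$ and $x'\notin Y$. In the two ranges of $p$ above we have, respectively,
\[
[t(x)]_{\infty,p}\geq\sup_ll^{-1}[t(x_l)]_{\infty,p}=\infty\qquad\text{and}\qquad[t(x')]_{\infty,p}\leq\sum_l[t(x_l')]_{\infty,p}<\infty .
\]
The remaining values of $p$ are covered by the middle inequality in \eqref{eq:holder}.
\end{proof}

\begin{remark}[The order of the projections]
The operator $S$ does not depend on the order of the subspaces. Hence neither do the rates in Corollary \ref{th:slow}, and by Theorem \ref{th:squares} a change of order alters $\sum_{k<n}t_k(x)^2$ by a factor $\lesssim L^{2-4/r}$. For $r\geq3$ this is attained by reversing the order, which replaces $T$ by $T^*$. Indeed, for $x'=JBw'$ and $n\geq\kappa^N$, Lemma \ref{th:model} and \eqref{eq:tail} give
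\[
\sum_{k<n}\|(T^*)^kx'\|^2\asymp\|Vw'\|^2\geq\|\re V\|^2\gtrsim N^{2-4/r},
\]
whereas $\sum_{k<n}\|T^kx'\|^2\asymp1$ by \eqref{eq:example}.
\end{remark}

\begin{remark}[String averaging]
Let $U=\sum_l\omega_lU_l$ be a finite convex combination with positive weights, where each $U_l$ is a product of at most $m$ factors from $\{P_1,\ldots,P_r\}$ and every $P_i$ occurs. Then \eqref{eq:main} holds for the errors of $U$ with the exponents $m+1$ and $(m+1)/m$, and with constants that also depend on $m$ and the weights.

To see this, pad $U_l$ on the left with identities to obtain a product of $m+1$ projections whose last subspace is the whole space. Now use $m+1$ in place of $r$ in the lemmata. By Lemma \ref{th:cyclic} (iii), $U_l$ satisfies the assumptions of Lemma \ref{th:orbit}, and these are preserved under convex combinations. By Lemma \ref{th:cyclic} (ii), $\re\langle v-Uv,v\rangle\asymp\langle v-Sv,v\rangle$. The claim follows from Lemma \ref{th:orbit} (i), applied to $U$ on $M^\perp$, and from \eqref{eq:dual}.
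\end{remark}

\begin{remark}[Affine subspaces]
Theorems \ref{th:main} and \ref{th:squares} and Corollary \ref{th:slow} also hold for closed affine subspaces with a common point $v$, with $q$ computed for the parallel linear subspaces. As in \cite{RZ17}, the errors from $x$ equal the errors from $x-v$ for those subspaces.
\end{remark}

\section*{Appendix}

Here we construct the extremal matrices. We start from a triangular matrix with a real part of rank one, as in the classical model of Liv\v sic.

\begin{proof}[Proof of Lemma \ref{th:matrices}]
For $1\leq j\leq N$, put $\lambda_j:=e^{ij/N}$ and $u_j:=\sqrt{\re\lambda_j}$. Note that $\re\lambda_j>1/2$. Let $Z$ be the upper triangular matrix with $Z_{jj}:=\lambda_j$ and $Z_{jk}:=2u_ju_k$ for $j<k$. Then $\re Z=uu^*$ and $\re(Z^{-1})=Z^{-1}uu^*(Z^{-1})^*$. Both are positive semidefinite of rank one, and both have trace $\sum_j\re\lambda_j\geq N/2$. Hence $\|Z^{\pm1}\|\geq N/2$.

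Put $V:=Z^\gamma$. By Fact \ref{th:facts} (ii), $V$ is sectorial and $\re V$ is positive definite, and the same is true of $V^{-1}$. By Fact \ref{th:facts} (i) for the function $z^{1/\gamma}$,
\[
N/2\leq\|Z^{\pm1}\|\leq\sqrt6\,\|V^{\pm1}\|^{1/\gamma}.
\]
This gives $\|V^{\pm1}\|\geq(N/5)^\gamma$.

The eigenvalues of $Z$ are distinct, and its spectral idempotents are
\[
F_j=\prod_{k\neq j}\frac{b_k(Z)}{b_k(\lambda_j)},\qquad\text{where}\quad b_k(z):=\frac{z-\lambda_k}{z+\overline{\lambda_k}} .
\]
We have $\|b_k(Z)\|\leq1$, because
\[
\|(Z+\overline{\lambda_k})w\|^2-\|(Z-\lambda_k)w\|^2=4\re\lambda_k\,\re\langle Zw,w\rangle\geq0 .
\]
Moreover, $|b_k(\lambda_j)|\geq\frac12|\lambda_j-\lambda_k|\geq|j-k|/(4N)$. Therefore
\[
\|F_j\|\leq\frac{(4N)^{N-1}}{(j-1)!\,(N-j)!}\leq\frac{(8N)^{N-1}}{(N-1)!}\leq(8e)^N .
\]
Now define
\[
B:=\sum_{j=1}^N\lambda_j^{\gamma/2}F_j^*F_j .
\]
Since $F_jV=\lambda_j^\gamma F_j$ and $|\lambda_j|=1$, we get $B^*V=B$. Since $\sum_jF_j=I$,
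\[
\re\langle Bw,w\rangle\geq\frac12\sum_j\|F_jw\|^2\geq\frac{\|w\|^2}{2N}.
\]
Thus $\re B$ is positive definite and $\|B^{-1}\|\leq2N$. Finally, $\|B\|\leq N(8e)^{2N}$.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{Ar} N. Aronszajn, \emph{Theory of reproducing kernels}, Trans. Amer. Math. Soc. 68 (1950), 337--404.

\bibitem{BGM} C. Badea, S. Grivaux and V. M\"uller, \emph{The rate of convergence in the method of alternating projections}, St. Petersburg Math. J. 23 (2012), 413--434.

\bibitem{BS} C. Badea and D. Seifert, \emph{Ritt operators and convergence in the method of alternating projections}, J. Approx. Theory 205 (2016), 133--148.

\bibitem{BDH} H. H. Bauschke, F. Deutsch and H. Hundal, \emph{Characterizing arbitrarily slow convergence in the method of alternating projections}, Int. Trans. Oper. Res. 16 (2009), 413--425.

\bibitem{BK} P. A. Borodin and E. Kopeck\'a, \emph{Alternating projections, remotest projections, and greedy approximation}, J. Approx. Theory 260 (2020), 105486.

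\bibitem{CP} M. Crouzeix and C. Palencia, \emph{The numerical range is a $(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl. 38 (2017), 649--655.

\bibitem{DD} B. Delyon and F. Delyon, \emph{Generalization of von Neumann's spectral sets and integral representation of operators}, Bull. Soc. Math. France 127 (1999), 25--41.

\bibitem{DH} F. Deutsch and H. Hundal, \emph{Slow convergence of sequences of linear operators II: arbitrarily slow convergence}, J. Approx. Theory 162 (2010), 1717--1738.

\bibitem{FW} P. A. Fillmore and J. P. Williams, \emph{On operator ranges}, Adv. Math. 7 (1971), 254--281.

\bibitem{Ha} I. Halperin, \emph{The product of projection operators}, Acta Sci. Math. (Szeged) 23 (1962), 96--99.

\bibitem{Ka} T. Kato, \emph{Fractional powers of dissipative operators}, J. Math. Soc. Japan 13 (1961), 246--274.

\bibitem{KW} S. Kayalar and H. L. Weinert, \emph{Error bounds for the method of alternating projections}, Math. Control Signals Systems 1 (1988), 43--59.

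\bibitem{La} M. L. Lapidus, \emph{Generalization of the Trotter--Lie formula}, Integral Equations Operator Theory 4 (1981), 366--415.

\bibitem{LM} C. Le Merdy, \emph{$H^\infty$ functional calculus and square function estimates for Ritt operators}, Rev. Mat. Iberoam. 30 (2014), 1149--1190.

\bibitem{Mc} A. McIntosh, \emph{On the comparability of $A^{1/2}$ and $A^{*1/2}$}, Proc. Amer. Math. Soc. 32 (1972), 430--434.

\bibitem{Mi} B. A. Mirman, \emph{Numerical range and norm of a linear operator} (Russian), Voronezh. Gos. Univ. Trudy Sem. Funktsional. Anal. 10 (1968), 51--55.

\bibitem{vN} J. von Neumann, \emph{On rings of operators. Reduction theory}, Ann. of Math. 50 (1949), 401--485.

\bibitem{Ni} N. K. Nikolski, \emph{Condition numbers of large matrices and analytic capacities}, St. Petersburg Math. J. 17 (2006), 641--682.

\bibitem{Pi} G. Pierra, \emph{Decomposition through formalization in a product space}, Math. Programming 28 (1984), 96--115.

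\bibitem{Re} S. Reich, \emph{A limit theorem for projections}, Linear and Multilinear Algebra 13 (1983), 281--290.

\bibitem{RZ17} S. Reich and R. Zalas, \emph{The optimal error bound for the method of simultaneous projections}, J. Approx. Theory 223 (2017), 96--107; arXiv:1704.00308.

\bibitem{RZ23} S. Reich and R. Zalas, \emph{Polynomial estimates for the method of cyclic projections in Hilbert spaces}, Numer. Algorithms 94 (2023), 1217--1242.

\bibitem{RZ24} S. Reich and R. Zalas, \emph{Comparing the methods of alternating and simultaneous projections for two subspaces}, arXiv:2306.12219.

\bibitem{SNWKJ} W. Swartworth, D. Needell, R. Ward, M. Kong and H. Jeong, \emph{Nearly optimal bounds for cyclic forgetting}, Advances in Neural Information Processing Systems 36 (2023).

\end{thebibliography}

\end{document}
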